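# Randomizing Social Networks: a Square Root Limit for Spectrum Preservation under Edge Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The links of a social network are often confidential, while its eigenvalues summarize many features that analysts need. Ying and Wu proposed randomizing the links while keeping the spectrum nearly fixed. In this paper, we determine how far this idea can be taken under $\varepsilon$-edge differential privacy. For graphs on $n$ vertices, with $n$ large and $1/\log^2 n\le\varepsilon\le1$, the smallest achievable worst-case error over all adjacency eigenvalues is $\Theta(\sqrt{\log n/\varepsilon})$. This is the square root of the error of the Laplace mechanism. In the same range, the optimal error for Laplacian eigenvalues is $\Theta(\sqrt{\log n/\varepsilon})$ when the degrees are public and preserved, and $\Theta(\log n/\varepsilon)$ when only the number of edges is. The lower bounds apply to every private randomization. The matching randomization comes from a tracking game and is not computationally efficient.

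## 1 Introduction

The owner of a social network may wish to publish it without exposing individual relationships. A common solution is to release a randomized copy. Ying and Wu [15] studied two families of strategies.

- *Add/Del* strategies relocate edges, so the number of edges is unchanged.
- *Switch* strategies exchange the endpoints of two edges, so every degree is unchanged.

They bounded the change of the spectrum under these strategies. They also proposed *Spctr Add/Del* and *Spctr Switch*, which steer the randomization so that two chosen eigenvalues stay near their original values. They left open both the privacy of such strategies and tight bounds on their spectral change.

We consider the two questions together, for all possible strategies and all eigenvalues. At a given level of edge privacy, how close can the released spectrum be to the true one?

### 1.1 Contribution

We prove the following for all sufficiently large $n$.

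- For $1/\log^2 n\le\varepsilon\le1$, some $\varepsilon$-private randomization keeps every adjacency eigenvalue of every graph within $O(\sqrt{\log n/\varepsilon})$, with high probability. The best earlier bound we know is $O(\log n/\varepsilon)$. If the degrees are public, the output can retain them and preserve the Laplacian spectrum equally well.
- For $n^{-1/2}\le\varepsilon\le1$, every $\varepsilon$-private randomization has error $\Omega(\sqrt{\log n/\varepsilon})$ in both spectra, already on connected graphs with one common degree sequence.
- For every $0<\varepsilon\le1$, adjacency error $O(\sqrt{\log^3 n/\varepsilon})$ is achievable. Hence the lower bound is tight within a factor $O(\log n)$ throughout its range.

The upper bounds are information-theoretic. They use an exponentially large state space and very large absolute constants.

### 1.2 Organization

Section 2 gives the definitions, earlier work and the main result. Section 3 studies how often eigenvalues can move under repeated perturbation. Section 4 constructs the randomization, and Section 5 proves the lower bounds. Section 6 concludes. Two counting results are proved in the Appendix.

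## 2 Graph Spectra and Edge Privacy

### 2.1 Notation

Graphs are simple, with vertex set $\{1,\dots,n\}$. We write $A_G$ for the adjacency matrix, $D$ for the diagonal degree matrix, and $L=D-A_G$ for the Laplacian. The eigenvalues of a real symmetric matrix are $\lambda_1\ge\dots\ge\lambda_n$, with $\lambda_0=\infty$ and $\lambda_{n+1}=-\infty$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Logarithms are natural.

A *flip* of a pair $uv$ adds or deletes that edge, changing $A_G$ by $\pm(\mathbf e_u\mathbf e_v^T+\mathbf e_v\mathbf e_u^T)$. The distance $d(G,G')$ is the number of pairs on which the graphs differ.

**THEOREM 1.** *Lidskii–Mirsky inequality [3]. For real symmetric $A,E$ and $1\le p\le\infty$, the vectors of ordered eigenvalues satisfy $\|\lambda(A+E)-\lambda(A)\|_p\le\|\lambda(E)\|_p$.*

Thus one flip moves each eigenvalue by at most 1, and $k$ flips give

$$\sum_i|\tilde\lambda_i-\lambda_i|\le2k,\qquad \sum_i(\tilde\lambda_i-\lambda_i)^2\le2k. \tag{2.1}$$

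### 2.2 Spectral Error vs. Privacy

An *Add/Del class* consists of all graphs with a given number of edges. A *Switch class* consists of all graphs with a given degree at each vertex. A randomization on a public class $\mathcal C$ maps $G\in\mathcal C$ to a random $\tilde G\in\mathcal C$. It is *$\varepsilon$-private* if, for all $G,G'\in\mathcal C$ and all sets $Y$ of outputs,

$$\Pr(\tilde G\in Y\mid G)\le e^{\varepsilon d(G,G')}\Pr(\tilde G\in Y\mid G'). \tag{2.2}$$

On the class of all graphs this is pure edge differential privacy [5]. Section 5.3 relates it to the protection measure of [15].

The *adjacency error* is $\max_i|\lambda_i(A_{\tilde G})-\lambda_i(A_G)|$, and the *Laplacian error* is defined likewise. The *optimal error* of a class is the least bound that some $\varepsilon$-private randomization meets with probability at least $2/3$ on every input.

Private eigenvalues have been released by adding Laplace noise for adjacency matrices [14], covariance matrices [1] and Laplacians [11]. Calibrating that noise to the first inequality of (2.1) gives maximum error of order $\log n/\varepsilon$. Approximating the matrix itself is harder: for constant $\varepsilon<1$, the Laplacian requires operator norm error $\Omega(\sqrt n)$ [7]. Fitzsimons [8] recently obtained a square root rate under pure privacy for linear queries, which eigenvalues are not.

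**RESULT 1.** *For sufficiently large $n$ and $1/\log^2n\le\varepsilon\le1$, the optimal errors are those in Table 1. In each row, one randomization meets both upper bounds with probability at least $1-2/n$.*

*The lower bounds hold for $n^{-1/2}\le\varepsilon\le1$. The upper bounds hold for all $0<\varepsilon\le1$ if $\sqrt{\log n/\varepsilon}$ is replaced by $\sqrt{\log^3n/\varepsilon}$.*

Table 1: Optimal error for the worst class of each type

| Class | Adjacency | Laplacian |
|---|---|---|
| All graphs, or Add/Del | $\Theta(\sqrt{\log n/\varepsilon})$ | $\Theta(\log n/\varepsilon)$ |
| Switch | $\Theta(\sqrt{\log n/\varepsilon})$ | $\Theta(\sqrt{\log n/\varepsilon})$ |

The upper right entry follows by standard arguments and is included for contrast. The main work is the upper bound in the other three entries.

## 3 Spectral Analysis of Repeated Perturbation

Fix a public real symmetric matrix $M$ with $\|M\|\le n$. The *matrix of $G$* is $A=M+A_G$, and it also satisfies (2.1). We will use $M=0$ and $M=-D$.

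Fix an even integer $\alpha$ with $\alpha_0\le\alpha\le n$, where $\alpha_0$ is a large absolute constant. The set of *thresholds* is $T=\alpha\mathbb Z\cap[-2n,2n]$, so $|T|\le n$.

### 3.1 Perturbation near a Threshold

For real symmetric $A$ and $t\in T$, put

$$R_t(A)=\alpha\big(A-(t+\alpha\sqrt{-1})I\big)^{-1},\qquad \theta_{t,i}(A)=\arctan\frac{\lambda_i(A)-t}{\alpha}.$$

Then $\|R_t\|\le1$ and $R_t^T=R_t$, so $\|ER_t\|=\|R_tE\|$ for real symmetric $E$. We measure change near $t$ by the metric

$$\rho_t(A,A')=\max\Big\{\|R_t(A)-R_t(A')\|,\ \max_i|\theta_{t,i}(A)-\theta_{t,i}(A')|\Big\}.$$

**LEMMA 3.1.** *Let $A,E$ be real symmetric and let $\mathbf x$ be a vector.*

*(a) We have $\sum_t\|R_t(A)\mathbf x\|^2\le5\|\mathbf x\|^2$. If $E$ is a sum of $k$ flips of distinct pairs, then*
$$\sum_t\|ER_t(A)\|^2\le10k,\qquad \sum_{t,i}|\theta_{t,i}(A+E)-\theta_{t,i}(A)|\le10k/\alpha.$$

*(b) We have $\|R_t(A+E)\mathbf x\|\le(1+\|E\|/\alpha)\|R_t(A)\mathbf x\|$. If $\|ER_t(A)\|\le\alpha/2$, then*
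$$\tfrac23\|R_t(A)\mathbf x\|\le\|R_t(A+E)\mathbf x\|\le2\|R_t(A)\mathbf x\|.$$

*(c) We have $\rho_t(A,A+E)\le\alpha^{-1}\max_{0\le y\le1}\|R_t(A+yE)\,E\,R_t(A+yE)\|$.*

*(d) If $\rho_t(A,A+E)\ge\delta$ with $0<\delta\le1$, then $\|ER_t(A)\|\ge\delta\alpha/2$.*

PROOF. For every real $\lambda$,
$$\sum_t\frac1{1+(\lambda-t)^2/\alpha^2}\le1+\pi<5.$$
Diagonalizing $A$ gives the first claim of (a). Applying that claim to the columns of $E$ gives the second. Integrating the displayed bound in $\lambda$ and using (2.1) gives the third.

Part (b) follows from the identities
$$R_t(A)-R_t(A+E)=\alpha^{-1}R_t(A+E)ER_t(A)=\alpha^{-1}R_t(A)ER_t(A+E).$$

For (c), the derivative of $R_t(A+yE)$ in $y$ is $-\alpha^{-1}R_tER_t$. By Rellich's theorem [12, Ch. II], $\lambda_i(A+yE)$ is piecewise analytic, with derivative $\xi^TE\xi$ for some corresponding unit eigenvector $\xi$. Hence $|d\theta_{t,i}/dy|=\alpha^{-1}|\xi^TR_tER_t\xi|$. Integration gives (c).

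If $\|ER_t(A)\|<\delta\alpha/2$, then (b) gives $\|R_t(A+yE)E\|<\delta\alpha$ for $0\le y\le1$. Thus (c) implies (d). ∎

### 3.2 Crossings and Excursions

Consider a finite sequence of graphs with matrices $A_0,A_1,\dots$. *Round $r$* passes from $A_{r-1}$ to $A_r$ by flipping a set $F_r$ of pairs. Let $K=\sum_r|F_r|$. Ordering the flips within each round arbitrarily gives a sequence of $K$ single flips.

A *crossing* is a passage of some $\lambda_i$, along the single flips, from below $t-\alpha$ to above $t+\alpha$ or the reverse. We count crossings over all $i$ and all $t\in T$.

**RESULT 2.** *The number of crossings is $O\big(K\alpha^{-2}\min\{\sqrt\alpha,\log^2n\}\big)$.*

For a tight bound we need a count of order $K/\alpha^2$. We obtain it for movements during which few flips occur at the relevant vertices. Put $\Lambda=\alpha^{32}$ and

$$p_t(A,uv)=\min\big\{1,\ \Lambda\big(\|R_t(A)\mathbf e_u\|^2+\|R_t(A)\mathbf e_v\|^2\big)\big\}.$$

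The *load* of round $r$ on $t$ is $\sum_{e\in F_r}p_t(A_r,e)$. The round is *gentle* for $t$ if $\|(A_r-A_{r-1})R_t(A_r)\|\le\alpha/2$.

A *$j$-excursion* consists of a threshold $t$ and consecutive rounds $a+1,\dots,b$ such that:

- all these rounds are gentle for $t$;
- their total load on $t$ is at most $j\alpha^2$;
- $\rho_t(A_a,A_b)\ge1/j$.

**RESULT 3.** *Let $128\le j\le\alpha^2$. A family of $j$-excursions in which those with the same threshold use disjoint rounds has at most $j^{58}K/\alpha^2$ members.*

Both results are proved in the Appendix.

## 4 Optimal Spectrum Preserving Randomization

We imagine a curator who maintains a summary of the spectrum while an adversary edits the graph. If the curator can do this cheaply, the value of the game is a good score for the exponential mechanism [13].

Deriving private mechanisms from online update bounds goes back to work such as [9]. Taking the value of a repeated game as a potential is classical [6], and distance-penalized scores appear in [2, 4, 8]. In our game, an update is charged for describing the *old* summary given the new one and the *current graph*. This lets the curator use the graph's eigenvectors without releasing them.

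### 4.1 Algorithm

A *state* is a vector $z\in\{0,\dots,n\}^T$, where $z_t$ is a claimed number of eigenvalues above $t$. Define

$$\operatorname{err}_t(A,z)=\max\{0,\ t-\lambda_{z_t}(A),\ \lambda_{z_t+1}(A)-t\}.$$

The state is *accurate* for $G$ if $\operatorname{err}_t(A,z)\le2\alpha$ for all $t$.

**LEMMA 4.1.** *If one state is accurate for two graphs with matrices $A,A'$, then $|\lambda_i(A)-\lambda_i(A')|\le5\alpha$ for all $i$.*

PROOF. Otherwise, by symmetry, some $i$ and $t\in T$ satisfy $\lambda_i(A')+2\alpha<t<\lambda_i(A)-2\alpha$. If $z_t\ge i$, the state is inaccurate for $A'$. If $z_t<i$, it is inaccurate for $A$. ∎

**Groups.** For a graph $G$ and a pair $e$, lay half-open intervals of lengths $p_t(A,e)$, $t\in T$, end to end. Choose $U$ uniformly in $[0,1)$, and let $S(G,e)$ contain the thresholds whose intervals meet $U+\mathbb Z$. This is systematic sampling, and it includes $t$ with probability $p_t(A,e)$.

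The set $S(G,e)$ has at most $n+1$ possible values. By Lemma 3.1(a), each has size at most $10\Lambda+1\le11\Lambda$. The *groups* of $G$ are these possible values, over all $e$, together with all singletons. There are at most $n^3$ groups.

**Costs.** A *correction* at $G$ replaces $z$ by some $z'\ne z$ that agrees with it outside one group. It costs

$$4\log n+\|z-z'\|_1\log(44\Lambda). \tag{4.3}$$

Let $c_G(z,z')$ be the least cost of a sequence of corrections from $z$ to $z'$, with $c_G(z,z)=0$.

A group supports at most $(22\Lambda)^l$ integer vectors of $\ell_1$ norm $l$. Hence $e^{-\text{cost}}$, summed over all single corrections ending at a fixed $z'$, is at most $n^3n^{-4}\sum_{l\ge1}2^{-l}=1/n$. Summing over sequences gives

$$\sum_{z\ne z'}e^{-c_G(z,z')}\le\frac1{n-1}. \tag{4.4}$$

**The game.** In each round the adversary, knowing the history, chooses a new graph. The curator then makes corrections at that graph and must finish in an accurate state. As before, $K$ is the total number of flips.

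**RESULT 4.** *There is an absolute constant $C$ with the following property. Put*

$$\gamma=C\alpha^{-2}\big(\log n+\min\{\sqrt\alpha,\log^2n\}\log\alpha\big). \tag{4.5}$$

*The curator has a randomized strategy with expected cost at most $\gamma\,\mathbb EK+B$, from any start and over any fixed number of rounds. Here $B$ depends only on $n$ and $\alpha$.*

We prove this in Section 4.2. Define $V_0=0$ and

$$V_{m+1}(G,z)=\max_{G'}\Big\{\min_{z'\text{ accurate for }G'}\big[c_{G'}(z,z')+V_m(G',z')\big]-\gamma d(G,G')\Big\}. \tag{4.6}$$

Since $V_1\ge V_0$, the sequence is nondecreasing. By choosing the maximizers, the adversary forces the cost minus $\gamma K$ to be at least $V_m(G,z)$ on every play of $m$ rounds. Result 4 therefore gives $V_m\le B$. The limit $V$ is finite and satisfies (4.6) with $V$ on both sides.

**ALGORITHM 4.1.** Spectrum Preserving Randomization through Tracking

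Input: a graph $G\in\mathcal C$, with $\mathcal C$, $M$ and $\alpha$ public.

1. Draw a state $z$ with probability proportional to $e^{-V(G,z)}$.
2. Output the first graph of $\mathcal C$, in a fixed order, for which $z$ is accurate. If there is none, output the first graph of $\mathcal C$.

**RESULT 5.** *The state drawn in Algorithm 4.1 is $2\gamma$-private and is accurate for $G$ with probability at least $1-1/n$. In that event, every eigenvalue of the output's matrix is within $5\alpha$ of the true one.*

PROOF. By (4.6), $|V(G,z)-V(G',z)|\le\gamma d(G,G')$. Each weight and the normalizing sum thus change by a factor of at most $e^{\gamma d(G,G')}$. This proves privacy.

Let $z$ be inaccurate for $G$. Taking $G'=G$ in (4.6) gives an accurate $z'\ne z$ with $V(G,z)\ge c_G(z,z')+V(G,z')$. By (4.4),
$$\sum_{z\text{ inaccurate}}e^{-V(G,z)}\le\frac1{n-1}\sum_{z'\text{ accurate}}e^{-V(G,z')}.$$
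The failure probability is therefore at most $1/n$. Lemma 4.1 gives the last claim. ∎

**Proof of the upper bounds in Result 1.** Suppose $1/\log^2n\le\varepsilon\le1$. Let $\alpha$ be $C'\sqrt{\log n/\varepsilon}$ rounded up to an even integer, with $C'$ a large constant. For large $n$ we have $\sqrt\alpha\log\alpha\le\log n$, so $2\gamma\le\varepsilon/2$.

For general $\varepsilon\le1$, the choice $C'\sqrt{\log^3n/\varepsilon}$ gives the same inequality. If this $\alpha$ exceeds $n$, any fixed output already has error $O(\alpha)$.

On a Switch class, draw one state with $M=0$ and another with $M=-D$, for which $A=-L$. Output the first graph in the class for which both states are accurate.

On the other classes, replace the second state by the Laplacian eigenvalues with independent Laplace noise of scale $4/\varepsilon$. By Theorem 1, a flip changes these eigenvalues by at most 2 in $\ell_1$, so this is $\varepsilon/2$-private. With probability at least $1-1/n$, all noise values are at most $8\log n/\varepsilon$ in magnitude. Output the first graph in the class consistent with this bound and with the first state.

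In both cases the true graph is a candidate with probability at least $1-2/n$. If no candidate exists, output a fixed graph. ∎

### 4.2 Analysis of the Tracking Game

We now prove Result 4.

The values of $z_t$ with $\operatorname{err}_t\le\alpha$ form the nonempty integer interval
$$\big[\,\#\{i:\lambda_i>t+\alpha\},\ \#\{i:\lambda_i\ge t-\alpha\}\,\big].$$
To *refresh* $t$ is to move $z_t$ to the nearest point of this interval, which may leave it unchanged. Refreshing a whole group takes at most one correction. Put

$$g_t=\arctan(\operatorname{err}_t/\alpha),\qquad \ell_s=\pi/4+2^{-s-2}\quad(s\ge0).$$

After a refresh, $g_t\le\pi/4$. For fixed $z_t$, the change of $g_t$ is at most the largest change of any $\theta_{t,i}$.

In the first round the curator refreshes every threshold singly. In each later round $r$, with new graph $G_r$, the curator takes three steps.

1. Refresh singly each $t$ for which the round is not gentle.
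2. Independently for each $e\in F_r$, with probability $\alpha^{-2}$, draw $S(G_r,e)$ and refresh it.
3. Refresh singly each $t$ that still has $g_t>\ell_0$.

The resulting state is accurate because $\ell_0<\arctan2$.

**The total change of the state.** A refresh takes $z_t$ up from $i-1$ to $i$ only if $\lambda_i>t+\alpha$. It takes $z_t$ down from $i$ to $i-1$ only if $\lambda_i<t-\alpha$. These two moves alternate. So the total $\ell_1$ change is at most $n|T|$ plus the number of crossings. By Result 2, this accounts for the second term of (4.5).

It remains to show that the expected number of corrections after the first round is $O(\mathbb EK/\alpha^2)$.

**Steps 1 and 2.** By Lemma 3.1(a), Step 1 makes at most $40K/\alpha^2$ corrections. Step 2 makes at most $\mathbb EK/\alpha^2$ in expectation.

**Step 3.** A *life* of $t$ begins at the end of a round in which $t$ was refreshed and lasts until its next refresh. During a life, $z_t$ is constant. The life *reaches level $s$* in its first round in which $t$ escapes Steps 1 and 2 and has $g_t>\ell_s$.

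Let $N_s$ be the expected number of lives, over all thresholds, that reach level $s$. Step 3 makes $N_0$ corrections in expectation.

Choose $s^*$ with $\alpha\le2^{s^*}<2\alpha$. A life reaching level $s^*$ has increased $g_t$ by at least $2^{-s^*-2}$. By Lemma 3.1(a), the total variation of the $g_t$ within all lives is at most $10K/\alpha$. Hence

$$N_{s^*}\le80\,\mathbb EK. \tag{4.7}$$

Now let $s<s^*$ and $j=2^{s+7}$, so that $128\le j\le\alpha^2$. Suppose a life reaches level $s+1$ in round $a$ and level $s$ in round $b\ge a$. At $A_{a-1}$ we had $g_t\le\ell_{s+1}$. Thus $\rho_t(A_{a-1},A_b)\ge\ell_s-\ell_{s+1}=16/j$, and one of three cases occurs.

- We have $\rho_t(A_{a-1},A_a)\ge1/j$. By Lemma 3.1(a) and (d), this happens for at most $40j^2K/\alpha^2$ lives.
- Rounds $a+1,\dots,b$ form a $j$-excursion. By Result 3, this happens for at most $j^{58}K/\alpha^2$ lives.
- Rounds $a+1,\dots,b$ put total load greater than $j\alpha^2$ on $t$, yet $t$ escapes Step 2 in all of them.

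Given the history and the adversary's move, $t$ escapes Step 2 in a round of load $w$ with probability at most $e^{-w/\alpha^2}$. Starting from the end of round $a$, which is a stopping time, the quantity
$$\mathbf 1[\,t\text{ has escaped so far}\,]\cdot\exp(\text{accumulated load}/\alpha^2)$$
is therefore a nonnegative supermartingale with initial value 1. So each life reaching level $s+1$ falls into the third case with conditional probability at most $e^{-j}\le2^{-59}$. We obtain

$$N_s\le2\cdot2^{58(s+7)}\,\mathbb EK/\alpha^2+2^{-59}N_{s+1}.$$

Iterating and using (4.7) gives $N_0=O(\mathbb EK/\alpha^2)$. This proves Result 4. ∎

## 5 Limits of Private Edge Randomization

We use the packing argument of [10]. Throughout, $n$ is large, $n^{-1/2}\le\varepsilon\le1$, and $Q=\lfloor n^{1/15}\rfloor$.

Suppose $G_1,\dots,G_Q$ lie within distance $\log n/(25\varepsilon)$ of $G_0$, and any two of their spectra differ by more than $2\beta$ in some position. The sets $Y_q$ of outputs with error at most $\beta$ for $G_q$ are disjoint. By (2.2),

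$$\min_q\Pr(\tilde G\in Y_q\mid G_q)\le n^{1/25}/Q=o(1). \tag{5.8}$$

### 5.1 Switch Strategies

**RESULT 6.** *There is a Switch class on which every $\varepsilon$-private randomization has adjacency error $\Omega(\sqrt{\log n/\varepsilon})$ with probability $1-o(1)$ for some connected input. The same holds for the Laplacian error.*

PROOF. Let $r=\lfloor\sqrt{\log n/(100\varepsilon)}\rfloor$. The graph $G_0$ has $Q$ blocks. The *core* of each block is obtained from a 6-cycle by replacing every vertex with $r$ vertices and every edge with $K_{r,r}$. In block $q$, attach $b_q=(5rq)^2$ leaves to each core vertex. This uses at most $156r^3Q^3\le n$ vertices.

One switch turns a 6-cycle into two triangles. Form $G_q$ by making the corresponding $r^2$ switches in core $q$. The degrees are unchanged, and $d(G_0,G_q)=4r^2\le\log n/(25\varepsilon)$. The second largest adjacency eigenvalue of that core rises from $r$ to $2r$.

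Each core eigenvalue $x\in[-2r,2r]$ gives the block an adjacency eigenvalue
$$f_q(x)=\tfrac12\big(x+\sqrt{x^2+4b_q}\big)\in[5rq-2r,\ 5rq+2r].$$
All other eigenvalues are nonpositive. These intervals are disjoint, so each block occupies fixed positions in the ordered spectrum. Since $f_q$ is increasing and $f_q'\ge1/2$ for $x\ge0$, one position belonging to block $q$ changes by at least $r/2$.

For the Laplacian, $x$ gives the two eigenvalues of
$$\begin{pmatrix}b_q+2r-x&-\sqrt{b_q}\\-\sqrt{b_q}&1\end{pmatrix}.$$
The larger lies in $[b_q+1,b_q+1+4r]$ and has derivative at most $-1/2$ in $x$. All other eigenvalues are at most 1. The intervals are again disjoint, and one position belonging to block $q$ changes by at least $r/2$.

Finally, add to every graph the same path through all leaves and unused vertices. The graphs become connected, and each eigenvalue moves by at most 4. Any two of $G_1,\dots,G_Q$ now differ by at least $r/2-8$ in each spectrum. Apply (5.8) with $\beta=r/5$. ∎

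The argument never restricts the outputs. It therefore also applies to the Add/Del class containing these graphs and to the class of all graphs.

### 5.2 Add/Del Strategies

**RESULT 7.** *On some Add/Del class, and on the class of all graphs, the optimal Laplacian error is $\Omega(\log n/\varepsilon)$.*

PROOF. Let $k=\lfloor\log n/(50\varepsilon)\rfloor$. Let $G_0$ consist of stars with $3kq$ leaves for $q=1,\dots,Q$, a spare star with $k$ leaves, and isolated vertices. Form $G_q$ by moving the spare leaves to star $q$, so that $d(G_0,G_q)=2k$.

A star with $b$ leaves has one Laplacian eigenvalue $b+1$, and its others are at most 1. Thus the spectra of $G_1,\dots,G_Q$ differ pairwise by at least $k$. Apply (5.8) with $\beta=k/3$. ∎

This completes the proof of Result 1.

### 5.3 Prior vs. Posterior Belief

The relative protection $\tau_r$ of [15] compares the posterior and prior probabilities that a link is absent. Their attacker conditions on one released entry and has a specified prior. The square root lower bound also holds for this measure if the attacker sees the whole output and may hold any prior with independent edges.

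Indeed, suppose a randomization on all graphs always keeps this ratio at least $e^{-\varepsilon}$. Fix all pairs but $e$ in the prior, and let the probability of $e$ tend to 1. Bayes' rule gives $\Pr(\tilde G\mid G-e)\ge e^{-\varepsilon}\Pr(\tilde G\mid G)$.

In the construction of Result 6, now let all cores of $G_0$ be empty, and let $G_q$ restore the $6r^2$ edges of core $q$. The top eigenvalue of block $q$ rises by at least $r$ in both spectra, before the path is added. Since $G_0$ is a subgraph of $G_q$, (5.8) holds with $n^{0.06}/Q=o(1)$ on the right.

## 6 Conclusion and Future Work

We have determined the optimal spectral error of private Add/Del and Switch randomization up to constant factors, for large $n$ and $1/\log^2n\le\varepsilon\le1$. The adjacency spectrum obeys a square root law in both cases. The Laplacian spectrum obeys it when the degrees are public, but not when only the edge count is.

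Two questions remain. For $n^{-1/2}\le\varepsilon<1/\log^2n$, our stated square root bounds differ by a factor of $\log n$. We also do not know whether the eigenvalues can be released with optimal error in polynomial time.

## A Proof of the Results

### A.1 The Number of Crossings

We prove the two bounds of Result 2 separately.

**First bound.** Maintain a lagging matrix $\bar A$, initially $A_0$. Whenever a row of $A-\bar A$ has $\alpha/2$ nonzero entries, copy that row and column from $A$ to $\bar A$. Then $\|A-\bar A\|\le\alpha/2$ at all times, and there are at most $2K/\alpha$ copies.

Each copy adds a signed star, whose nonzero eigenvalues are $\pm\sqrt{\alpha/2}$. By Theorem 1, the eigenvalues of $\bar A$ travel a total distance of at most $3K/\sqrt\alpha$. Each crossing forces $\lambda_i(\bar A)$ across $[t-\alpha/2,t+\alpha/2]$. These intervals have disjoint interiors, so there are at most $3K/\alpha^{3/2}$ crossings.

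**Second bound.** We use the dyadic argument of Rademacher and Menshov. One flip moves $\lambda_i$ by at most 1. Each crossing therefore contains a time interval during which $\lambda_i$ stays in $(t-\alpha/2,t+\alpha/2)$ and changes by at least $\alpha/2$. For fixed $i$, these time intervals are disjoint.

Cut the sequence into blocks of $2^q$ flips, where $q=\lceil3\log_2n\rceil$. At most $nK/2^q\le K/\alpha^2$ of the intervals straddle a cut. Each other interval is a disjoint union of at most $2q$ dyadic intervals $J$. Writing $\Delta_J\lambda_i$ for the change over $J$, Cauchy–Schwarz gives
$$\alpha^2/4\le2q\sum_J(\Delta_J\lambda_i)^2.$$

Each pair $(i,J)$ is used at most once, and $\sum_i(\Delta_J\lambda_i)^2\le2|J|$ by (2.1). The dyadic intervals within the blocks have total length at most $(q+1)K$. Hence there are $O(q^2K/\alpha^2)$ crossings. ∎

### A.2 The Number of Excursions

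We prove Result 3. Each excursion will charge at least $\alpha^2/j^3$ pairs consisting of a flip and one of its endpoints. Each such pair will be charged at most $j^{54}$ times. Since there are $2K$ pairs, the family has at most $2j^{57}K/\alpha^2\le j^{58}K/\alpha^2$ members.

Put $h=j\alpha^2\le\alpha^4$, so that $1+h/\alpha\le2\alpha^3$. In Steps 1 and 2 we fix one excursion, number its rounds $1,\dots,b$, and omit the subscript $t$.

**Step 1: Localization.** Call a flip $e\in F_r$ *heavy* if $p(A_r,e)=1$, and *light* otherwise. There are at most $h$ heavy flips. The light flips satisfy

$$\sum_r\ \sum_{uv\in F_r\text{ light}}\big(\|R(A_r)\mathbf e_u\|^2+\|R(A_r)\mathbf e_v\|^2\big)\le h/\Lambda\le\alpha^{-28}. \tag{A.9}$$

Let $X_r$ be the sum of the heavy flips in rounds $1,\dots,r$. Let $W_q$ be the sum of the light flips in round $q$. Join $A_0+X_r$ to $A_r$ by adding $W_1,\dots,W_r$ successively along line segments.

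A point $Z=A_0+X_r+W_1+\dots+W_{q-1}+yW_q$ on this path differs from $A_{q-1}+y(A_q-A_{q-1})$ by a combination of heavy flips with coefficients in $[0,1]$. This difference has norm at most $h$. Since round $q$ is gentle, Lemma 3.1(b) gives
$$\|R(Z)\mathbf e_u\|\le4\alpha^3\|R(A_q)\mathbf e_u\|\quad\text{for all }u.$$

The matrix $F$ of a flip of $uv$ satisfies
$$\|RFR\|\le2\|R\mathbf e_u\|\|R\mathbf e_v\|\le\|R\mathbf e_u\|^2+\|R\mathbf e_v\|^2.$$
By Lemma 3.1(c) and (A.9),

$$\rho(A_r,A_0+X_r)\le16\alpha^{-23}. \tag{A.10}$$

Let $H=\{u:\|R(A_0)\mathbf e_u\|\ge\alpha^{-12}\}$. For $u\in H$, Lemma 3.1(b) and (A.10) give
$$\|R(A_r)\mathbf e_u\|\ge\tfrac12\alpha^{-15}-16\alpha^{-23}\ge\alpha^{-16}=\Lambda^{-1/2}.$$
Thus *every flip touching $H$ is heavy*.

Let $E_r$ agree with $A_r-A_0$ on $H\times H$ and vanish elsewhere. Then $X_r-E_r$ is the sum of the heavy flips so far that have an endpoint outside $H$. Every $Z$ on the segment from $A_0+E_r$ to $A_0+X_r$ satisfies $\|Z-A_0\|\le h$, so $\|R(Z)\mathbf e_u\|\le2\alpha^{-9}$ for $u\notin H$. By Lemma 3.1(c), the ends of this segment have $\rho$-distance at most $(h/\alpha)\cdot4\alpha^{-9}\le4\alpha^{-6}$. With (A.10), we get

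$$\rho(A_r,A_0+E_r)\le\alpha^{-5}\qquad(0\le r\le b). \tag{A.11}$$

Hence $\rho(A_0,A_0+E_b)\ge1/(2j)$, and Lemma 3.1(d) gives $\|E_bR(A_0)\|\ge\alpha/(4j)$. Shorten the excursion so that $b$ is the *first* round with this last property, and write $E=E_b$. Choose $\eta=R(A_0)\mathbf y$, with $\mathbf y$ a complex unit vector, such that

$$\|E\eta\|\ge\alpha/(4j).$$

We have $\|\eta\|\le1$, and $|\eta_v|\le\alpha^{-12}$ for $v\notin H$. By the minimality of $b$, Lemma 3.1(b) and (A.11), every real vector $\mathbf x$ satisfies

$$|\mathbf x^T\eta|\le\|R(A_0)\mathbf x\|\le\tfrac32\|R(A_r)\mathbf x\|+\tfrac32\alpha^{-5}\|\mathbf x\|\qquad(0\le r<b). \tag{A.12}$$

**Step 2: Choosing the charges.** For $u\in H$, let $k_u$ count all flips at $u$ in the shortened excursion. Then $k_u\le h$ and $\sum_{u\in H}k_u\le2h$. For a flip $e$ at $u$, let $k_u^+(e)$ count those from $e$ onward, including $e$.

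The entries of $E$ lie in $\{0,\pm1\}$. Associate each nonzero entry $(u,v)$ with the last flip $e$ of $uv$ in the shortened excursion. Put $\sigma=j^{-6}$. Call the entry *regular* if

$$\sigma\alpha^2<k_uk_v<\alpha^2/\sigma,\qquad k_u^+(e)>\sigma k_u,\qquad k_v^+(e)>\sigma k_v. \tag{A.13}$$

Write $E=E'+E''$, where $E'$ contains the regular entries. We bound the norms of the 0–1 matrices marking the three possible failures.

- Suppose $k_uk_v\le\sigma\alpha^2$. Then $2|x_ux_v|\le\sqrt\sigma\,\alpha\,(x_u^2/k_u+x_v^2/k_v)$ for all real $x_u,x_v$. Row $u$ has at most $k_u$ entries, so the norm is at most $\sqrt\sigma\,\alpha$.
- At most $(2h)^2\sigma/\alpha^2$ entries have $k_uk_v\ge\alpha^2/\sigma$. Their Frobenius norm is at most $2j\sqrt\sigma\,\alpha$.
- At most $\sigma k_u$ flips at $u$ have $k_u^+(e)\le\sigma k_u$. These account for at most $4\sigma h$ entries in all, with Frobenius norm at most $2\sqrt{j\sigma}\,\alpha$.

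Consequently $\|E''\|\le5j\sqrt\sigma\,\alpha=5\alpha/j^2$.

Call a row $u\in H$ *good* if
$$|(E\eta)_u|^2\ge k_u/j^4\quad\text{and}\quad|(E\eta)_u|\ge2|(E''\eta)_u|.$$
Since $j\ge128$, the other rows contribute at most $2h/j^4+100\alpha^2/j^4\le\alpha^2/(32j^2)$ to $\|E\eta\|^2$. So the good rows contribute at least $\alpha^2/(32j^2)$.

In a good row, $|(E\eta)_u|^2\le4|(E'\eta)_u|^2$. By Cauchy–Schwarz, this is at most four times the number of regular entries in the row. The good rows therefore contain at least $\alpha^2/(128j^2)\ge\alpha^2/j^3$ regular entries. For each such entry $(u,v)$, with associated flip $e$, the excursion charges $(e,u)$.

Define the *star* of this charge as $\mathbf s=(A_b-A_0)\mathbf e_u$. It has at most $k_u$ nonzero entries, all $\pm1$. Hence $\|\mathbf s\|^2\le k_u$ and
$$|\mathbf s^T\eta-(E\eta)_u|\le k_u\alpha^{-12}\le\alpha^{-10}\sqrt{k_u}.$$
If $e$ lies in round $r$, then goodness, (A.12) and $j^{-2}\ge\alpha^{-4}$ give

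$$\|R_t(A_{r-1})\mathbf s\|\ge\sqrt{k_u}/(2j^2). \tag{A.14}$$

**Step 3: Counting the charges on one pair.** Fix $(e,u)$, where $e$ flips $uv$, and let $A$ be the matrix at the start of the round containing $e$. The excursions charging $(e,u)$ all contain that round, so their thresholds are distinct.

Compare two of them, using primes for one whose shortened version ends no earlier. Then $k_u^+(e)\le k_u'^+(e)$ and $k_v^+(e)\le k_v'^+(e)$. By (A.13), $k_u\le k_u'/\sigma$ and $k_v\le k_v'/\sigma$. Also
$$k_u'k_v'<\alpha^2/\sigma<k_uk_v/\sigma^2\le k_uk_v'/\sigma^3,$$
so $k_u'\le k_u/\sigma^3$. Thus all the values $k_u$ lie in $[\kappa,j^{18}\kappa]$, where $\kappa$ is their minimum.

List all flips at $u$ in the whole sequence in order. Each of these excursions occupies an interval of $k_u$ consecutive positions containing $e$. Partition the real line into half-open cells of length $\kappa/j^6$, and classify the excursions by the cells containing the two ends of their interval. There are at most $(j^{24}+2)^2\le j^{49}$ classes.

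Any $l$ consecutive flips at $u$ change its column by a vector of norm at most $\sqrt l$. Hence two stars in one class differ by at most $2\sqrt\kappa/j^3$.

In a given class, let $\mathbf s^*$ be the star of an excursion with the smallest $k_u$. It is nonzero by (A.14). For every excursion in the class, (A.14) gives
$$\|R_t(A)\mathbf s^*\|\ge\frac{\sqrt{k_u}}{2j^2}-\frac{2\sqrt\kappa}{j^3}\ge\frac{\sqrt{k_u}}{3j^2}\ge\frac{\|\mathbf s^*\|}{3j^2}.$$
The thresholds are distinct, so Lemma 3.1(a) bounds the size of the class by $45j^4\le j^5$. The pair $(e,u)$ is therefore charged at most $j^{54}$ times, which proves Result 3. ∎
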